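# Simultaneous Bias Reduction for Simulation Outputs in Smooth Parametric Input Models, with a Sharp Limit on the Run Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simulation driven by a fitted input distribution gives biased outputs. Simulation based estimation lowers this bias by moving the input parameter, but no corrected parameter can serve all performance measures at once. We show that a corrected input *stream* can.

Let $n$ independent observations come from a smooth parametric family of fixed dimension, with a computable likelihood and a regular efficient estimator. Let the run length $k$ satisfy $(n-k)/\sqrt n\to\infty$. For any $r$, we construct a generator of $k$ inputs under which all outputs bounded by one have bias $O(n^{-r})$, uniformly. The resulting estimators attain the Cramér–Rao bound for bounded outputs of fixed horizon and for steady-state outputs with short memory and finite moments. The generator never calls the simulation model. It makes one Metropolis move away from the real data and estimates the acceptance probability from a few held-out observations.

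If the family has nonzero statistical curvature at some point, the condition on $k$ is also necessary for efficient exchangeable generators of every order $r$ to exist.

*Keywords:* simulation-based estimation, bias reduction, input uncertainty, conditional sampling, statistical curvature

## 1. Introduction

A stochastic simulation turns a stream of random inputs, such as service times or demands, into outputs, such as delays or costs. The input distribution is usually fitted to $n$ observations and then sampled independently. Expected outputs are nonlinear in the input parameter, so this two-step approach is biased. The bias is typically of order $1/n$ for a short run, and it need not vanish at all for a run that uses about $n$ inputs.

Fang and Hong (2018), building on Phillips and Yu (2009), attack the problem on the input side. Their simulation based estimation (SBE) method moves the parameter estimate so that a chosen output becomes less biased, with no change in asymptotic variance. Recursion reduces the bias to any order. However, they treat one scalar parameter and one monotone output, need a unique root at each level, and face a cost that is exponential in the number of levels.

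A simulation study usually reports many outputs, often under many scenarios. It is therefore natural to ask whether the input can be corrected once, without looking at the model, so that every output is nearly unbiased and no efficiency is lost.

The familiar ways of driving a simulation do not achieve this. Independent sampling from any estimated distribution leaves a bias of order at least $1/n$ in some output of two inputs. Feeding in the real data gives no bias, but wastes the parametric model and inflates the variance. In a full exponential family, sampling conditionally on the sufficient statistic solves the problem. Weibull, Student and most other families have no such statistic.

We answer the question for smooth families with a computable likelihood (Assumptions 3.1 and 3.2), and find exactly how long the run may be.

1. If $(n-k)/\sqrt n\to\infty$, then for every $r$ there is a generator whose $k$ inputs are within $O(n^{-r})$, in total variation, of $k$ true observations (Theorem 3.1).
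2. The same generator attains the Cramér–Rao bound for short-memory outputs, which include bounded outputs of fixed horizon (Theorem 3.2). The outputs need not be monotone or continuous.
3. If the family is curved at some point, efficient exchangeable generators of every order exist only if $(n-k)/\sqrt n\to\infty$ (Theorem 4.1).

The generator draws a synthetic sample with almost the same parameter estimate as the real one, and decides between the two by a Metropolis rule. The rule depends on the unknown parameter, but so weakly that slightly more than $\sqrt n$ held-out observations implement it to any order.

### Literature Review

Most bias reduction methods target one smooth function of the parameter. This includes SBE, related indirect inference estimators (Zhang et al., 2022), and likelihood penalties tailored to the estimand (Hirose and Mano, 2020). Morgan et al. (2019) and Vahdat and Shashaani (2022) estimate the input bias of a given simulation output.

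The iterated bootstrap, the generalized jackknife and Taylor corrections reach any order for smooth functions (Hall and Martin, 1988; Jiao and Han, 2020; Koltchinskii and Zhilova, 2021; Chang and Kuchibhotla, 2026). They form signed combinations, so they do not supply an input distribution. Their bounds also involve derivatives of the performance function. For a run of $k$ inputs the $j$th derivative can be of order $k^{j/2}$, so fixed-order bounds do not vanish when $k$ is comparable to $n$.

The closest work concerns conditional sampling. Conditioning on a sufficient statistic is classical (Kolmogorov, 1950; Lindqvist and Taraldsen, 2005). Barber and Janson (2022) condition instead on a randomly perturbed maximum likelihood estimator (MLE), and our proposal step is a version of their idea. Awan and Cai (2020) build synthetic data that preserve an efficient estimator. Both papers obtain a distributional error that tends to zero, but not one of arbitrary order. Higher-order sufficient statistics (Michel, 1978) improve the error by retaining further likelihood derivatives, whose noise then remains in the outputs. Axelrod et al. (2024) study how far a sample can be enlarged within a total variation tolerance, with no efficiency requirement.

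We also borrow the detailed balance argument of Hastings (1970), and the idea of Kennedy and Kuti (1985) that an acceptance probability may be replaced by an unbiased estimate. The curvature in our lower bound is that of Efron (1975). The new elements are the use of held-out data to balance the move under the unknown true parameter, and the matching limit on the run length.

Section 2 describes the generator and Section 3 states its properties. Section 4 gives the limit on the run length, Section 5 contains two applications, and Section 6 concludes. The main proofs are in the Appendix.

## 2. Basic ideas and algorithm of the stream correction

Let $\mathbf X=(X_1,\dots,X_n)$ be i.i.d. from $P_\theta$ on a standard Borel space, where $\theta$ lies in an open set $\Theta\subset\mathbb R^d$. Let $f_\theta$ be the density, $\ell_\theta=\log f_\theta$, and $I(\theta)$ the Fisher information. For a sample $\mathbf x$, write $f_\theta(\mathbf x)$ for the joint density and $\ell_\theta(\mathbf x)$ for its logarithm. Derivatives $\partial^\gamma$ of these functions are taken in the parameter.

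A *generator of horizon* $k=k_n$ is a randomized rule, not depending on $\theta$, that turns $\mathbf X$ into a stream $\mathbf Y=(Y_1,\dots,Y_k)$. We require $\mathbf Y$ to be exchangeable given $\mathbf X$, as it is under independent sampling.

An *output* is a measurable function $g$ of the stream. Its performance measure and performance estimator are

$$p(\theta)=\int g\,dP_\theta^k,\qquad \tilde p_n=\mathrm E[g(\mathbf Y)\mid\mathbf X].$$

An average over independent replications of the stream converges to $\tilde p_n$. It has the same bias as $\tilde p_n$ for any number of replications.

The generator has *order* $r$ if, uniformly on compact subsets of $\Theta$,

$$\sup_{|g|\le1}\big|\mathrm E_\theta\tilde p_n-p(\theta)\big|=O(n^{-r}).\tag{1}$$

It is *efficient at* $\theta$ if every bounded output of a fixed number of inputs satisfies

$$\limsup_{n\to\infty} n\,\mathrm E_\theta\big(\tilde p_n-p(\theta)\big)^2\le\nabla p(\theta)^\top I(\theta)^{-1}\nabla p(\theta).\tag{2}$$

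It is *efficient* if this holds at every $\theta$.

A corrected parameter cannot give order greater than one. Indeed, suppose the stream is i.i.d. from some estimated distribution $\tilde P$. Take a bounded $u$ whose mean $\mu(\theta)$ has nonzero gradient. At $\theta$, the output $(u(Y_1)-\mu(\theta))(u(Y_2)-\mu(\theta))$ has bias $\mathrm E_\theta(\int u\,d\tilde P-\mu(\theta))^2$. By the local asymptotic minimax theorem, the supremum of this quantity over a neighborhood is at least a constant times $1/n$.

### 2.1. A Metropolis move with an unknown target

Split the data into $\mathbf y$, the first $k$ observations, and $\mathbf w$, the last $m=n-k$. The sample $\mathbf y$ has exactly the right law, but it carries noise that is irrelevant to $\theta$. We want to replace it by a fresh sample without changing its law.

Let $T$ be a slightly perturbed estimate computed from $\mathbf y$. Draw $\mathbf y'$ from $P_T^k$, conditionally on giving the same perturbed estimate. The Metropolis ratio for the true law is $e^{\Delta(\theta)}$, where

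$$\Delta(\vartheta)=\big[\ell_\vartheta(\mathbf y')-\ell_\vartheta(\mathbf y)\big]-\big[\ell_T(\mathbf y')-\ell_T(\mathbf y)\big].\tag{3}$$

Accepting with probability proportional to $e^{\Delta(\theta)/2}$ gives detailed balance. We cannot evaluate this number, but a function of $\mathbf w$ with this expectation serves equally well.

The two samples have nearly equal scores at $T$, so $\Delta(\vartheta)$ is roughly of size $\sqrt n\,|\vartheta-T|^2$. The held-out data locate $\theta$ to within $m^{-1/2}$. Over that distance $\Delta$ hardly changes, provided $m\gg\sqrt n$.

### 2.2. The algorithm

Fix $r\ge1$ and $\delta\in(0,1/2)$, and let

$$m/\sqrt n\to\infty,\qquad m\le n^{1-\delta}.\tag{4}$$

The upper bound on $m$ does not restrict the horizon, since a stream can always be shortened. Set

$$J=\Big\lceil\frac{4(r+2)}\delta\Big\rceil,\quad \eta=\max\Big\{\Big(\frac{\sqrt n}{m}\Big)^{1/6},\frac1{\log n}\Big\},\quad\lambda=\eta^2\sqrt m,\quad\sigma=\frac{\eta\lambda}n .$$

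Then $\eta\to0$, and $n^{-3/4}\le\sigma\le n^{-(1+\delta)/2}$ for large $n$.

We need bounded statistics that estimate the monomials $(\sqrt m(\theta-t))^\gamma$ for $\theta$ near a given $t$. Let $v$ and $\gamma$ range over the multi-indices of degree at most $J$. Define

$$S_t=m^{-1/2}I(t)^{-1}\nabla\ell_t(\mathbf w),\qquad F_v(h)=\mathrm E_{t+h/\sqrt m}\,e^{iv^\top S_t},\qquad M_{v\gamma}=\frac{\partial^\gamma F_v(0)}{\gamma!},$$

$$\varphi_\gamma(\mathbf w;t)=\operatorname{Re}\sum_v(M^{-1})_{\gamma v}\,e^{iv^\top S_t}.$$

Put $\varphi_\gamma=0$ if $M$ is singular. Since $F_v$ is an $m$th power, $M$ is determined by finitely many integrals over a single observation.

Let $\hat\theta_k$ be an efficient estimator based on $k$ observations.

**Algorithm 1** Corrected input stream

**Step 1:** Set $T=\hat\theta_k(\mathbf y)+\sigma\zeta$, where $\zeta$ is standard normal in $\mathbb R^d$. If $T\notin\Theta$, set $\alpha=0$ and go to Step 4.

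**Step 2:** Simulate $\mathbf y'\sim P_T^k$ and retain it with probability $\omega_T(\mathbf y')$, where
$$\omega_t(\mathbf x)=\exp\{-|\hat\theta_k(\mathbf x)-t|^2/(2\sigma^2)\}.$$
Repeat until a sample is retained. After $n^d$ failures, set $\alpha=0$ and go to Step 4.

**Step 3:** Test whether $|\partial^\gamma\Delta(T)|\le\lambda^{|\gamma|}$ for all $1\le|\gamma|\le J$. If not, set $\alpha=0$. Otherwise let $\alpha$ be the following number, clipped to $[0,1]$:
$$(1-\eta)\Big\{1+\sum_{1\le|\gamma|\le J}\frac{(\partial^\gamma e^{\Delta/2})(T)}{\gamma!\,m^{|\gamma|/2}}\,\varphi_\gamma(\mathbf w;T)\Big\}.\tag{5}$$

**Step 4:** Let $\mathbf Y^0=\mathbf y'$ with probability $\alpha$, and $\mathbf Y^0=\mathbf y$ otherwise. Return a uniformly random permutation $\mathbf Y$ of $\mathbf Y^0$.

## 3. Properties of the corrected stream

An event holds *with overwhelming probability* if its complement has probability $O(n^{-q})$ for every $q$, uniformly over true parameters in compact sets.

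**Assumption 3.1.** *The density $f_\theta(x)$ is positive and infinitely differentiable in $\theta$, and $I(\theta)$ is positive definite. Every point of $\Theta$ is the center of a closed ball $B\subset\Theta$ such that, for all $\gamma\ne0$ and $q\ge1$,*
$$\sup_{\theta\in B}\mathrm E_\theta\sup_{\vartheta\in B}|\partial^\gamma\ell_\vartheta(X_1)|^q<\infty .$$

The data may be discrete or continuous. Families whose support depends on the parameter are excluded.

**Assumption 3.2.** *With overwhelming probability,*
$$\big|\hat\theta_n(\mathbf X)-\theta-n^{-1}I(\theta)^{-1}\nabla\ell_\theta(\mathbf X)\big|\le n^{-4/5}.$$

This is the usual expansion of the MLE, whose remainder is of order $1/n$. By Taylor's theorem, it also holds for one Fisher scoring step from any estimator whose error is at most $n^{-9/20}$ with overwhelming probability.

### 3.1. Bias

We first record that the held-out statistics do what they were designed to do.

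**Lemma 3.1.** *Suppose Assumption 3.1 holds, and let $K\subset\Theta$ be compact. There is a constant $C$ such that, for all large $m$, all $t\in K$, $|\gamma|\le J$ and $|h|\le1$,*
$$|\varphi_\gamma(\mathbf w;t)|\le C,\qquad\big|\mathrm E_{t+h/\sqrt m}\,\varphi_\gamma(\mathbf w;t)-h^\gamma\big|\le C|h|^{J+1}.$$

This is only a local form of unbiasedness. It is enough because $T$ comes from a much larger sample, which makes $\sqrt m(\theta-T)$ polynomially small.

**Theorem 3.1.** *Suppose Assumptions 3.1 and 3.2 and condition (4) hold. Then the laws of $(\mathbf y,\mathbf Y^0)$ and $(\mathbf Y^0,\mathbf y)$ differ by $O(n^{-r})$ in total variation, uniformly on compact subsets of $\Theta$. In particular, Algorithm 1 is a generator of horizon $n-m$ and order $r$.*

The constant in (1) does not depend on the output. One generator therefore serves every model and scenario that uses at most $n-m$ inputs.

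### 3.2. Variance

Theorem 3.1 would also hold for a rule that never moves. The next lemma shows that Algorithm 1 almost always does move.

**Lemma 3.2.** *Under the conditions of Theorem 3.1, the following hold at each $\theta$.*

*(a) Step 2 simulates $O_p\big((n/m)^{d/2}\log^{3d}n\big)$ samples, and a proposal is accepted with probability tending to one.*

*(b) One can construct a sample $\mathbf y^*$ such that $\mathbb P(\mathbf Y^0=\mathbf y^*)\to1$, and such that the law of $\mathbf y^*$ given $(\mathbf X,T)$ is the law of $\mathbf y$ given $T$.*

With $m=\lfloor n^{1-\delta}\rfloor$ and $\delta$ small, the number of simulated samples per stream is an arbitrarily small power of $n$, whatever the order $r$.

To cover steady-state measures, let $g_s$ be the result of running a model on $s$ inputs, with $g_0=0$. We say the output has *short memory* on an open set $\Theta_1\subset\Theta$ if, for every $q\ge1$ and uniformly on compact subsets of $\Theta_1$,

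$$\sup_s\mathrm E_\theta|g_s|^q<\infty,\qquad\mathrm E_\theta(g_s-g_{s-1})^2=O(s^{-q}).\tag{6}$$

These expectations refer to i.i.d. inputs from $P_\theta$. For such an output, put $p(\theta)=\lim_s\mathrm E_\theta g_s$, and compute $\tilde p_n$ from $g_k$ clipped to $[-n,n]$. Every bounded output of fixed horizon has short memory on $\Theta$.

**Theorem 3.2.** *Suppose the conditions of Theorem 3.1 hold with $r\ge4$. For every output with short memory on $\Theta_1$:*

*(a) $\mathrm E_\theta\tilde p_n-p(\theta)=O(n^{1-r})$, uniformly on compact subsets of $\Theta_1$;*

*(b) $p$ is continuously differentiable on $\Theta_1$, and at each $\theta\in\Theta_1$,*
$$\sqrt n\big(\tilde p_n-p(\theta)\big)-n^{-1/2}\nabla p(\theta)^\top I(\theta)^{-1}\nabla\ell_\theta(\mathbf X)\to0\quad\text{in }L^2 .$$

*In particular, Algorithm 1 is efficient.*

Thus any finite collection of these estimators has the same joint normal limit as the two-step estimators based on the MLE.

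## 4. The longest possible run

Call the family *curved at* $\theta_0$ if some second directional derivative $\partial_v^2\ell_{\theta_0}$ is not almost surely an affine function of the score $\nabla\ell_{\theta_0}$. For $d=1$ this says that the statistical curvature of Efron (1975) is nonzero.

Full exponential families are nowhere curved. In them, conditional sampling gives minimum variance unbiased estimators up to horizon $n$. Curvature changes the answer.

**Theorem 4.1.** *Suppose Assumption 3.1 holds and the family is curved at $\theta_0$. For every $c>0$ there is an $r$ with the following property. No generator of order $r$ that is efficient at $\theta_0$ has $k_n\ge n-c\sqrt n$ for infinitely many $n$.*

The proof uses (2) only for outputs $u(Y_1)$. After a random permutation, it therefore also covers non-exchangeable streams that are efficient for the time averages $k^{-1}\sum_iu(Y_i)$.

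The reason for the limit is as follows. In a curved family, the observed information has a fluctuation of order $\sqrt n$ that the MLE does not explain. Efficiency forces the stream to forget this fluctuation. But a stream that is accurate to every order cannot, on this scale, carry more observed information than the data that produced it. The $n-k$ discarded observations must therefore cover an arbitrarily large multiple of $\sqrt n$.

**Corollary 4.1.** *Suppose Assumptions 3.1 and 3.2 hold and the family is curved at some point. Let $k_n\to\infty$. Efficient generators of horizon $k_n$ exist for every order $r$ if and only if*
$$\frac{n-k_n}{\sqrt n}\to\infty .$$

Necessity is Theorem 4.1. For sufficiency, run Algorithm 1 with $\delta=1/3$ and $m=\min\{n-k_n,\lfloor n^{2/3}\rfloor\}$, and keep the first $k_n$ inputs.

## 5. Applications

### 5.1. A steady-state queue

Consider a single-server queue with exponential interarrival times and Weibull service times. All three parameters are unknown, and each observation is one pair of times.

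Derivatives of the log-density grow at most like powers of the times and of their logarithms, so Assumption 3.1 holds. For Assumption 3.2, take one scoring step from the estimator that matches the mean interarrival time and the mean and variance of the log service time.

Let $a$ be the Weibull shape and $z$ the service time divided by its scale. Then $\partial_a^2\ell=-a^{-2}-z^a\log^2z$, which is not an affine function of the score. So the family is curved.

Let $W_j$ be the sum of the first $j$ service times minus the sum of the first $j$ interarrival times. Lindley's recursion, fed with $s$ pairs in reverse order, returns $g_s=\max_{0\le j\le s}W_j$. We have $0\le g_s-g_{s-1}\le\max(W_s,0)$.

On compact subsets of the stability region, $W_s$ has negative drift and its increments have all moments. Every moment of $\max(W_s,0)$ therefore decays faster than any power of $s$, which gives (6). By Theorem 3.2, the steady-state mean waiting time is estimated efficiently, with bias of any prescribed order. The same streams serve every other short-memory output of this queue.

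### 5.2. Monte Carlo tests of the input model

Fix $N$, and suppose $N+1$ independent blocks of size $m$ are held out. This takes $n+Nm=n(1+o(1))$ observations in total.

Following Besag and Clifford (1989), apply Algorithm 1 to $\mathbf y$ to obtain a hub sample. Then apply it $N$ times to the hub to obtain copies $\mathbf Y^{(1)},\dots,\mathbf Y^{(N)}$. Use a new block for each call, and omit the permutations.

By Theorem 3.1, the first move can be reversed at a cost of $O(n^{-r})$ in total variation. After this reversal, $\mathbf y$ and the copies are conditionally i.i.d. given the hub. Hence, for any statistic $G$ and any level $\alpha_0$,

$$\mathbb P_\theta\Big\{\frac{1+\#\{j:G(\mathbf Y^{(j)})\ge G(\mathbf y)\}}{N+1}\le\alpha_0\Big\}\le\alpha_0+O(n^{-r}).$$

The statistic need not be smooth or asymptotically pivotal, and the data may be lattice valued. By Lemma 3.2, all the copies are freshly simulated samples with probability tending to one.

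## 6. Conclusions and Future Research

In a smooth parametric family, one correction of the input stream reduces the bias of all bounded outputs to any order, and keeps full efficiency for short-memory outputs. In a curved family, this is possible exactly when the run is shorter than the data by an amount much larger than $\sqrt n$.

The method asks for more access than SBE does. It needs the likelihood, and the simulation model must accept an external stream. The results are asymptotic with $d$ and $r$ fixed, the constants may be large, and we have not tested the algorithm numerically. Theorem 4.1 concerns generators and says nothing about signed corrections of individual outputs.

Open problems include likelihood-free versions, dependent data, and the best bias attainable in analytic families.

## Appendix A.

Constants $C$ do not depend on $n$. We work inside a ball $B$ from Assumption 3.1. Uniformity on compact sets follows by covering them with finitely many smaller concentric balls. Define

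$$D(\mathbf x)=\sum_i\max_{1\le|\gamma|\le J+1}\sup_{\vartheta\in B}|\partial^\gamma\ell_\vartheta(x_i)|.$$

For an i.i.d. sample of size at most $n$ from a parameter in $B$, every $L^q$ norm of $D$ is $O(n)$. By the Marcinkiewicz–Zygmund inequality, centered sums of log-density derivatives have $L^q$ norms $O(\sqrt n)$. For any $\epsilon>0$, these two kinds of quantities are therefore at most $n^{1+\epsilon}$ and $n^{1/2+\epsilon}$ with overwhelming probability.

The ratio $\partial^\gamma f_\theta/f_\theta$ is a polynomial in the derivatives of $\ell_\theta$, so it has locally bounded moments. Taylor's formula and Fubini's theorem then justify differentiating $\int u f_\theta$ under the integral, whenever $u$ has locally bounded second moments.

### Appendix A.1. Proof of Lemma 3.1

The ratio $\partial^\gamma f_\theta(\mathbf w)/f_\theta(\mathbf w)$ is a finite sum of products $\prod_j\partial^{\beta_j}\ell_\theta(\mathbf w)$ with $\sum_j\beta_j=\gamma$. A factor has $L^q$ norm $O(\sqrt m)$ if $|\beta_j|=1$, and $O(m)$ otherwise. In both cases the norm is $O(m^{|\beta_j|/2})$.

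By Hölder's inequality, $\int|\partial^\gamma f_\theta(\mathbf w)|=O(m^{|\gamma|/2})$. Hence every derivative of $F_v$ is bounded on $|h|\le1$, uniformly over $t\in K$ and large $m$.

Let $t_m\to t$ in $K$, and fix $h$. Under $t_m+h/\sqrt m$, the summands $I(t_m)^{-1}\nabla\ell_{t_m}(w_i)$ have mean $h/\sqrt m+O(1/m)$, covariance tending to $I(t)^{-1}$, and bounded third moments. Lyapunov's theorem gives

$$F_v(h)\to\exp\{iv^\top h-v^\top I(t)^{-1}v/2\}.$$

By the Arzelà–Ascoli theorem the derivatives converge too. So

$$M_{v\gamma}\to e^{-v^\top I(t)^{-1}v/2}\,(iv)^\gamma/\gamma!.$$

The limit matrix is invertible, because a polynomial of degree at most $J$ that vanishes at all multi-indices of degree at most $J$ is zero. Thus $M^{-1}$ is bounded uniformly over $t\in K$ and large $m$, which bounds $\varphi_\gamma$.

Finally, $F_v(h)=\sum_\gamma M_{v\gamma}h^\gamma+O(|h|^{J+1})$. Multiply by $M^{-1}$ and take real parts. ∎

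### Appendix A.2. Proof of Theorem 3.1

Let $\mathcal S$ be the set of triples $(t,\mathbf y,\mathbf y')$ with

$$|t-\theta|\le n^{-1/2+\delta/4},\qquad D(\mathbf y)\le n^2,\qquad D(\mathbf y')\le n^2 .$$

With overwhelming probability, either no sample is retained or $(T,\mathbf y,\mathbf y')\in\mathcal S$. For $T$, this follows from Assumption 3.2. For $\mathbf y'$, take a union bound over the at most $n^d$ draws from $P_T^k$.

Let $\mathcal G$ be the set of triples that pass the test in Step 3. Swapping $\mathbf y$ and $\mathbf y'$ changes the sign of $\Delta$, so it preserves both $\mathcal S$ and $\mathcal G$.

On $\mathcal S\cap\mathcal G$ we have $|(\partial^\gamma e^{\Delta/2})(t)|\le C\lambda^{|\gamma|}$, and $\lambda/\sqrt m=\eta^2$. By Lemma 3.1, the number in (5) equals

$$(1-\eta)\big(1+O(\eta^2)\big),\tag{A.1}$$

uniformly in $\mathbf w$. Hence it is not clipped when $n$ is large.

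Put $x=\theta-t$, so that $\sqrt m|x|\le n^{-\delta/4}$ on $\mathcal S$. The block $\mathbf w$ is independent of $(T,\mathbf y,\mathbf y')$. Lemma 3.1 and the choice of $J$ give, on $\mathcal S\cap\mathcal G$,

$$\mathrm E_\theta[\alpha\mid T=t,\mathbf y,\mathbf y']=(1-\eta)\sum_{|\gamma|\le J}\frac{(\partial^\gamma e^{\Delta/2})(t)}{\gamma!}x^\gamma+O(n^{-r}).$$

Let $P$ be the Taylor polynomial of $\Delta$ at $t$ of degree $J$. The sum above is also the degree-$J$ Taylor polynomial of $e^{P/2}$. On $\mathcal S\cap\mathcal G$ it therefore differs from $e^{P(x)/2}$ by $O((\lambda|x|)^{J+1})=O(n^{-r})$. Moreover $P(x)=o(1)$, and

$$|\Delta(\theta)-P(x)|\le Cn^2|x|^{J+1}=O(n^{-r}).$$

We conclude that, uniformly on $\mathcal S$,

$$\mathrm E_\theta[\alpha\mid T,\mathbf y,\mathbf y']=(1-\eta)\,e^{\Delta(\theta)/2}\,\mathbf 1_{\mathcal G}+O(n^{-r}).\tag{A.2}$$

On the event that a sample is retained, $(T,\mathbf y,\mathbf y')$ has density

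$$c(t)\,f_\theta(\mathbf y)\,\omega_t(\mathbf y)\,f_t(\mathbf y')\,\omega_t(\mathbf y'),$$

where $c(t)$ does not depend on the two samples. By (3), multiplying this density by $e^{\Delta(\theta)/2}$ gives

$$c(t)\,\omega_t(\mathbf y)\,\omega_t(\mathbf y')\sqrt{f_\theta(\mathbf y)f_\theta(\mathbf y')f_t(\mathbf y)f_t(\mathbf y')},\tag{A.3}$$

which is symmetric in $\mathbf y$ and $\mathbf y'$.

For any measurable $F$ with $|F|\le1$,

$$\mathrm E_\theta\big[F(\mathbf y,\mathbf Y^0)-F(\mathbf Y^0,\mathbf y)\big]=\mathrm E_\theta\big[\alpha\,\{F(\mathbf y,\mathbf y')-F(\mathbf y',\mathbf y)\}\big].$$

By (A.2), the right side is $O(n^{-r})$ plus a multiple of the integral of an antisymmetric function against (A.3) over $\mathcal S\cap\mathcal G$. That integral is zero, which proves the first claim.

The second claim follows because $\mathbf y\sim P_\theta^k$, and this law is invariant under permutations. ∎

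### Appendix A.3. Proof of Lemma 3.2

Write $I=I(\theta)$. Since $n^{1/4}\le n\sigma=o(\sqrt n)$, Assumption 3.2 gives $T-\theta=O_p(n^{-1/2})$ and

$$\nabla\ell_\theta(\mathbf y)=kI(T-\theta)+O_p(n\sigma).\tag{A.4}$$

Taylor expansions at $\theta$ then give

$$\ell_T(\mathbf y)-\ell_\theta(\mathbf y)=\tfrac k2(T-\theta)^\top I(T-\theta)+o_p(1),\tag{A.5}$$

$$\nabla\ell_T(\mathbf y)=O_p(n\sigma),\qquad\partial^\gamma\ell_T(\mathbf y)=k\,\mathrm E_\theta\partial^\gamma\ell_\theta(X_1)+O_p(\sqrt n)\quad(2\le|\gamma|\le J).\tag{A.6}$$

*Number of draws.* Each draw is retained with probability $Z(T)$, where $Z(t)=\int\omega_t\,dP_t^k$. Given $\mathbf y$, the density of $T$ is $(2\pi\sigma^2)^{-d/2}\omega_t(\mathbf y)$. So for fixed $a$ and any $z>0$,

$$\mathbb P\big\{Z(T)\le z,\ |T-\theta|\le an^{-1/2},\ f_\theta(\mathbf y)\le2f_T(\mathbf y)\big\}\le C a^d z\,(\sigma\sqrt n)^{-d}.$$

By (A.5), $f_\theta(\mathbf y)\le2f_T(\mathbf y)$ with probability tending to one. Thus $1/Z(T)=O_p((\sigma\sqrt n)^{-d})$.

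We have $(\sigma\sqrt n)^{-1}\le\min\{n^{1/4},\sqrt{n/m}\,\log^3n\}$. This gives the stated number of draws. It also shows that a sample is retained with probability tending to one.

*Law of the proposal.* Given $T=t$, a retained sample has law $Q_t\propto f_t\,\omega_t$, while $\mathbf y$ has law $R_t\propto f_\theta\,\omega_t$.

Let $t$ be near $\theta$. With overwhelming probability, every draw in Step 2 satisfies the inequality of Assumption 3.2 at $t$, together with

$$\|\nabla^2\ell_t(\mathbf y')+kI(t)\|\le n^{2/3},\qquad D(\mathbf y')\le n^{5/4}.$$

With overwhelming probability, no draw with $|\hat\theta_k(\mathbf y')-t|>\sigma\log n$ is retained. On these events the retained sample has $|\nabla\ell_t(\mathbf y')|\le Cn\sigma\log n=o(\sqrt n)$. A Taylor expansion at $T$ now shows that (A.5) also holds for $\mathbf y'$.

Hence there are numbers $\epsilon_n\to0$ for which the sets

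$$\mathcal T_t=\big\{\mathbf x:\big|\ell_t(\mathbf x)-\ell_\theta(\mathbf x)-\tfrac k2(t-\theta)^\top I(t-\theta)\big|\le\epsilon_n\big\}$$

satisfy $Q_T(\mathcal T_T)\to1$ and $R_T(\mathcal T_T)\to1$ in probability. On $\mathcal T_t$, the ratio $dR_t/dQ_t$ is constant up to a factor $e^{\pm\epsilon_n}$. So the total variation distance between $Q_T$ and $R_T$ tends to zero in probability.

A maximal coupling given $(\mathbf X,T)$ produces $\mathbf y^*$ with conditional law $R_T$ and $\mathbb P(\mathbf y^*=\mathbf y')\to1$.

*Acceptance.* The pairs $(T,\mathbf y^*)$ and $(T,\mathbf y)$ have the same law, so (A.6) holds for $\mathbf y'$ as well. Therefore $\nabla\Delta(T)=O_p(\eta\lambda)$. For $2\le|\gamma|\le J$ we get $\partial^\gamma\Delta(T)=O_p(\sqrt n)=O_p(\eta^2\lambda^2)$.

The test in Step 3 is thus passed with probability tending to one, and (A.1) gives $\alpha\to1$ in probability. This completes both parts. ∎

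### Appendix A.4. Proof of Theorem 3.2

By (6), under $P_\theta^k$ the clipping changes $g_k$ by $O(n^{-q})$ in $L^2$, and $\mathrm E_\theta g_k-p(\theta)=O(n^{-q})$, for every $q$. The clipped output is bounded by $n$, so Theorem 3.1 gives (a). We prove (b) in three steps.

*Step 1: linearization under the true law.* Let $e_s=g_s-g_{s-1}$, and define

$$\psi_s(x)=\sum_{i\le s}\big(\mathrm E_\theta[e_s\mid X_i=x]-\mathrm E_\theta e_s\big).$$

Then $\|\psi_s\|_2\le\sqrt s\,\|e_s\|_2$ and $\nabla\mathrm E_\theta e_s=\mathrm E_\theta[\psi_s\nabla\ell_\theta]$. By (6), the series $\psi=\sum_s\psi_s$ converges in $L^2$, and the series of gradients converges locally uniformly. So $p$ is continuously differentiable, with $\nabla p=\mathrm E_\theta[\psi\nabla\ell_\theta]$. It follows that

$$\psi=\nabla p^\top I^{-1}\nabla\ell_\theta+\psi_\perp,$$

where $\psi_\perp$ has mean zero and is orthogonal to the score.

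For $s\le k$, the average of $e_s$ over all permutations of $\mathbf y$ is a U-statistic with linear part $k^{-1}\sum_i\psi_s(y_i)$. The variance of its $j$th Hoeffding component is that of the symmetrized kernel times $\binom sj/\binom kj\le(s/k)^j$. So its components with $j\ge2$ have total $L^2$ norm at most $(s/k)\|e_s\|_2$. The sum of these bounds over $s$ is $O(1/k)$.

Let $U$ be the permutation average of the clipped $g_k$, and put $V=\sqrt k\,(U-p(\theta))$. We have shown that

$$V-L-A\to0\quad\text{in }L^2(P_\theta^k),\tag{A.7}$$

where

$$L(\mathbf x)=k^{-1/2}\nabla p^\top I^{-1}\nabla\ell_\theta(\mathbf x),\qquad A(\mathbf x)=k^{-1/2}\sum_i\psi_\perp(x_i).$$

*Step 2: $\mathrm E[A(\mathbf y)\mid T]\to0$ in $L^1$.* Put $S=k^{-1/2}I^{-1}\nabla\ell_\theta(\mathbf y)$, $b=\sigma\sqrt k$ and $T^0=S+b\zeta$.

By Assumption 3.2, $\sqrt k(T-\theta)-T^0$ is a function of $\mathbf y$ of size $O_p(k^{-3/10})=o_p(b)$. So the laws of $(\mathbf y,\sqrt k(T-\theta))$ and $(\mathbf y,T^0)$ differ by $o(1)$ in total variation. Now $\mathrm E|\mathrm E[A\mid T]|=\sup_{|\phi|\le1}\mathrm E[A\phi(T)]$, and $A$ is bounded in $L^2$. It therefore suffices to prove the claim with $T^0$ in place of $T$.

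Let $\chi$ be the characteristic function of $u=I^{-1}\nabla\ell_\theta(X_1)$. Since $\psi_\perp$ is orthogonal to $1$ and to $u$,

$$\big|\mathrm E[Ae^{iv^\top S}]\big|=\sqrt k\,\big|\mathrm E[\psi_\perp e^{iv^\top u/\sqrt k}]\big|\,|\chi(v/\sqrt k)|^{k-1}\le\frac{C|v|^2}{\sqrt k}\,|\chi(v/\sqrt k)|^{k-1}.$$

By Fourier inversion, the signed measure $\mathrm E[A;\,T^0\in dx]$ has a density bounded by

$$\frac C{\sqrt k}\int|v|^2\,|\chi(v/\sqrt k)|^{k-1}e^{-b^2|v|^2/2}\,dv .$$

For some $c_1,c_2>0$, the power of $|\chi|$ is at most $e^{-c_2|v|^2}$ on $|v|\le c_1\sqrt k$. The integral over the remaining region tends to zero, because $b\sqrt k\ge n^{1/4}/2$. The density is therefore $O(k^{-1/2})$. For every $a$ we obtain

$$\mathrm E\big|\mathrm E[A\mid T^0]\big|\le Ca^dk^{-1/2}+\|A\|_2\,\mathbb P(|T^0|>a)^{1/2}.$$

Let $n\to\infty$ and then $a\to\infty$.

*Step 3: conclusion.* The final permutation in Algorithm 1 gives

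$$\sqrt k\big(\tilde p_n-p(\theta)\big)=\mathrm E[V(\mathbf Y^0)\mid\mathbf X].$$

By (A.7), the variables $V(\mathbf y)^2$ are uniformly integrable. Since $V^2\le Cn^3$ and $r\ge4$, Theorem 3.1 shows that the variables $V(\mathbf Y^0)^2$ are too.

Equation (A.4) holds for both $\mathbf y$ and $\mathbf y^*$, so $L(\mathbf y^*)-L(\mathbf y)=o_p(1)$. Together with Lemma 3.2(b) and (A.7), this gives

$$V(\mathbf Y^0)-L(\mathbf y)-A(\mathbf y^*)\to0$$

in probability, and hence in $L^1$. Also $\mathrm E[A(\mathbf y^*)\mid\mathbf X,T]=\mathrm E[A(\mathbf y)\mid T]$, which tends to zero by Step 2.

Thus $\mathrm E[V(\mathbf Y^0)\mid\mathbf X]-L(\mathbf y)\to0$ in $L^1$. The squares of these variables are uniformly integrable by the conditional Jensen inequality, so the convergence holds in $L^2$. Since $k/n\to1$, statement (b) follows. ∎

### Appendix A.5. Proof of Theorem 4.1

Choose a curved direction $v$ with $v^\top I(\theta_0)v=1$, and write

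$$-\partial_v^2\ell_{\theta_0}=1+\beta^\top\nabla\ell_{\theta_0}+\psi .\tag{A.8}$$

Here $\psi$ is orthogonal to the constants and to the score, and $\kappa=\|\psi\|_2>0$.

Suppose the theorem fails for some $c$. Fix an even integer $J\ge4$, and take a generator that violates the claim with $r=J(2J+3)+1$. By passing to a subsequence and shortening the stream, we may assume that $k=\lceil n-c\sqrt n\rceil$. Expectations are under $\theta_0$ unless marked otherwise.

*Step 1: approximate Bartlett identities.* Let $\theta_s=\theta_0+sv$, and define

$$\Lambda(s)=\log\frac{f_{\theta_s}(\mathbf X)f_{\theta_0}(\mathbf Y)}{f_{\theta_0}(\mathbf X)f_{\theta_s}(\mathbf Y)},\qquad\mathcal E=\{D(\mathbf X)\le n^2,\ D(\mathbf Y)\le n^2\},\qquad\Phi(s)=\mathrm E[e^{\Lambda(s)}\mathbf 1_{\mathcal E}].$$

The generator does not depend on the parameter, so

$$\Phi(s)=\mathrm E_{\theta_s}\Big[\frac{f_{\theta_0}(\mathbf Y)}{f_{\theta_s}(\mathbf Y)}\mathbf 1_{\mathcal E}\Big].$$

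For $|s|\le n^{-2}$, the ratio is bounded on $\{D(\mathbf Y)\le n^2\}$. We may drop the restriction on $\mathbf X$ and replace the law of $\mathbf Y$ by $P_{\theta_s}^k$, at a total cost of $O(n^{-r})$. This gives

$$\Phi(s)=P_{\theta_0}^k(D\le n^2)+O(n^{-r})=1+O(n^{-r}).$$

On the same interval, $|\Phi^{(J+1)}|\le Cn^{2J+2}$. Put $s_0=n^{-2J-3}$. The degree-$J$ Taylor polynomial of $\Phi-1$ is then $O(n^{-r}+n^{2J+2}s_0^{J+1})=O(s_0^J/n)$ on $[0,s_0]$. By equivalence of norms on polynomials of degree $J$, we get $\Phi^{(j)}(0)=O(1/n)$ for $1\le j\le J$.

Define the Bell polynomials by $\exp(\sum_{i\ge1}x_is^i/i!)=\sum_{j\ge0}B_j(x_1,\dots,x_j)s^j/j!$, and let $\Lambda_j=\Lambda^{(j)}(0)\mathbf 1_{\mathcal E}$. We have proved that

$$\mathrm E\,B_j(\Lambda_1,\dots,\Lambda_j)=O(1/n),\qquad1\le j\le J.\tag{A.9}$$

*Step 2: a scaling limit.* Each $\Lambda^{(j)}(0)$ is a difference of two centered sums plus a constant of size $O(n-k)$. On $\{D(\mathbf Y)\le n^2\}$, the sum over $\mathbf Y$ is $O(n^2)$. Since $r>2J$, its $J$th moment on that event is within $o(1)$ of its value under i.i.d. sampling. Hence $\|\Lambda_j\|_J=O(\sqrt n)$ for $j\le J$.

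Put $\xi_n=n^{-1/4}\Lambda_1$ and $\tau_n=-n^{-1/2}\Lambda_2$. Then $\tau_n$ is bounded in $L^J$, and $n^{-j/4}\Lambda_j\to0$ in $L^J$ for $j\ge3$. By the weighted homogeneity of $B_j$, (A.9) gives

$$\mathrm E\,B_j(\xi_n,-\tau_n,n^{-3/4}\Lambda_3,\dots)\to0 .$$

Apart from $x_1^J$, every monomial of $B_J$ has total degree below $J$ and degree at most $J-2$ in $x_1$. Hölder's inequality gives $\|\xi_n\|_J^J\le C(1+\|\xi_n\|_J^{J-2})$, so $\xi_n$ is bounded in $L^J$.

This argument applies to every direction $v$, curved or not. In particular,

$$\nabla\ell_{\theta_0}(\mathbf X)-\nabla\ell_{\theta_0}(\mathbf Y)=O_p(n^{1/4}).\tag{A.10}$$

Along a subsequence, the vector $\big(\xi_n,\ \tau_n,\ n^{-1/2}\sum_i\psi(X_i),\ n^{-1/2}\sum_i\psi(Y_i)\big)$ converges in law to some $(\xi,\tau,A,A')$. Both $A$ and $A'$ are $N(0,\kappa^2)$. By (A.8) and (A.10),

$$\tau=c+A-A'.$$

Define $H_j$ by $e^{hx-h^2t/2}=\sum_jH_j(x,t)h^j/j!$, so that $H_j(x,t)=B_j(x,-t,0,\dots,0)$. Polynomials of degree below $J$ in the scaled variables are uniformly integrable. Therefore

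$$\mathrm E\,H_j(\xi,\tau)=0,\qquad1\le j<J.\tag{A.11}$$

*Step 3: efficiency forces $\tau$ to be negative sometimes.* Let $u$ be bounded and orthogonal to the constants and to the score. Its performance measure has value zero and gradient zero at $\theta_0$. By (2) and exchangeability,

$$\mathrm E\Big[n^{-1/2}\sum_iu(Y_i)\,\Big|\,\mathbf X\Big]\to0\quad\text{in }L^2 .$$

The normalized sum is bounded in $L^2$ by (1). Along a further subsequence it has a limit $A'_u$, jointly with $(A,A')$, and $\mathrm E[A'_u\mid A]=0$. The central limit theorem and (1) give $\|A'-A'_u\|_2=\|\psi-u\|_2$.

Bounded functions are dense in every closed subspace of $L^2$ of finite codimension, so this norm can be made arbitrarily small. Hence $\mathrm E[A'\mid A]=0$. Writing $x_-=\max(-x,0)$, Jensen's inequality gives

$$\mathrm E\,\tau_-\ge\mathrm E(c+A)_-=:\epsilon_0>0,\tag{A.12}$$

where $\epsilon_0$ depends only on $c$ and $\kappa$.

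*Step 4: accuracy of every order forbids this.* We bound $\xi$ through the zeros of Hermite polynomials, a device from moment inequalities for stopped Brownian motion (see Davis, 1976).

We have $H_{2j}(x,t)=\prod_{i=1}^j(x^2-z_i^2t)$, where the $z_i$ are the positive zeros of the Hermite polynomial $H_{2j}(\cdot,1)$. These zeros are eigenvalues of a tridiagonal matrix with zero diagonal and off-diagonal entries at most $\sqrt{2j}$. So $z_i^2\le8j$.

If $x^2\ge16j|t|$, each factor is at least $x^2/2$. Otherwise each factor is at most $24j|t|$ in absolute value. In both cases,

$$(x^2/2)^j\le H_{2j}(x,t)+2(24j|t|)^j .$$

By (A.11) and the normality of $A$ and $A'$, whenever $2\le 2j<J$,

$$\mathrm E\,\xi^{2j}\le2(48j)^j\,\mathrm E|\tau|^j,\qquad\|\tau\|_j\le c+2\kappa\sqrt j.\tag{A.13}$$

We have constructed one pair $(\xi,\tau)$ for each even $J$, and these bounds do not depend on $J$. Let $J\to\infty$ along a subsequence on which the laws converge. The limiting pair satisfies (A.12), and it satisfies (A.11) and (A.13) for all $j\ge1$.

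In particular, $\|\xi\|_{2j}=O(j^{3/4})$ and $\|\tau\|_j=O(j^{1/2})$, so both variables have all exponential moments. We may therefore sum (A.11) against $h^j/j!$, using $e^{|h\xi|+h^2|\tau|/2}$ as a dominating function. This gives

$$\mathrm E\,e^{h\xi-h^2\tau/2}=1\qquad\text{for all real }h .$$

On $\{\tau<0\}$ the integrand tends to infinity as $h\to\infty$. Fatou's lemma gives $\mathbb P(\tau<0)=0$, which contradicts (A.12). ∎
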